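# INFINITE HORIZON CONTROL OF A GRADED MANPOWER SYSTEM: A SHORT PROOF AND A CORRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Grinold and Stanford bounded the infinite horizon cost of a graded manpower system by a small linear program, and gave a linear appointment rule whose cost equals the bound, although the rule may violate the staff constraints in individual periods. Under their assumption that every rank generates vacancies, we derive these results from one identity and one inequality. The proof treats average and discounted cost together and removes their ergodicity assumption.

Their further claim, that the average cost bound is tight from every relative interior point of the maintainable set, is false as printed. We give a counterexample, and we prove the claim whenever their proposed policy works. This includes all cases in which some admissible staff distribution can be maintained while hiring in every rank.

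## INTRODUCTION

This paper concerns the fractional flow model of Grinold and Stanford [5]. An organization has $n$ ranks. The row vectors $x(t)$ and $u(t)$ give its staff and its new appointments in period $t$. A *schedule* from the initial staff $x\ge 0$, $x\ne0$, is a sequence satisfying

$$x(0)=x,\qquad x(t+1)=x(t)Q+u(t),\qquad u(t)\ge 0,\qquad x(t)f=\delta^t xf .$$

Here $Q\ge0$ is the promotion matrix, $\delta>0$ is the growth factor, and the column vector $f>0$ measures size. As in [5], we assume throughout that

$$v\triangleq \delta f-Qf>0 .$$

Given the law of motion, the size constraint is equivalent to $u(t)f=x(t)v$ for all $t$. A schedule is *feasible* if every $x(t)$ lies in a given cone $C=\{y\mid yA\ge0\}$.

We take the main result of [5] to be its pair of infinite horizon theorems, Theorem 4 for average cost and Theorem 5 for discounted cost. These are proved there by separate arguments. The first uses a lemma on time averages and the limit theory of finite Markov chains, under an added assumption of a single ergodic class. Its tightness clause is only sketched. The second eliminates the staff variables, sums the resulting infinite system of constraints, and identifies the total appointments by a scaling argument.

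Our Theorem 2 contains both results, with the tightness clause corrected. We average over finitely many periods and keep the remainder. The resulting identity gives the bounds. The same identity, with a contraction inequality, shows that the linear rule attains the lower bound. No matrix inverse, Markov chain theorem or duality theorem is needed.

The ingredients have a history. The linear programs, the linear rule and the idea of moving along a segment are from [5]. Grinold [4] obtains a similar bound for a longitudinal model. Averaging a trajectory to obtain a linear program is the occupation measure method; see Manne [7], Altman [1] and, for general deterministic systems, Borkar, Gaitsgory and Shvartsman [2]. The contraction is the Markov–Doeblin device of removing a part common to all rows of a matrix [10]. Limits of manpower systems of prescribed size are studied in [3] and [6], and we claim no novelty for convergence under a fixed appointment mix. Our contributions are the single argument for both criteria, the corrections, and Theorem 3. Our references to [5] are to the 1973 report. We have not consulted its journal version or the full texts of [3], [4] and [6].

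Section I gives a brief proof of the finite horizon theorem of [5]; nothing later depends on it. Section II contains the main proof. Section III recovers the feasibility results of [5] and proves a conjecture made there, under a regularity condition. Section IV shows that two statements of [5], and the unrestricted conjecture, are false.

Vector inequalities are componentwise, and $>$ means strict inequality in every component. We write

$$\|w\|\triangleq\sum_i|w_i|f_i,\qquad \varepsilon\triangleq\min_i v_i/f_i\in(0,\delta],$$

$$S\triangleq\{y\ge0\mid yf=xf\},\qquad E\triangleq\{y\ge0\mid \delta y\ge yQ\}.$$

Thus $C\cap E$ is the set of admissible distributions that can be maintained. The convex set of initial staffs that have a feasible schedule is $C^\infty$. We call $C$ *regular* if it contains some $p\ge0$ with $\delta p>pQ$.

The relative interior of a convex set $K$ is $\operatorname{ri}K$. We use two standard facts [9, Theorems 6.1 and 6.4]. If $q\in\operatorname{ri}K$ and $p\in K$, then $(1-\theta)p+\theta q\in\operatorname{ri}K$ for $0<\theta\le1$, and the segment from $p$ to $q$ can be prolonged beyond $q$ within $K$.

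## I. FINITE HORIZON: NO STAFF CONSTRAINTS

The problem is to minimize $\sum_{t<T}[x(t)c(t)+u(t)d(t)]-x(T)q$ over all schedules. Following [5], put $h(T)=-q$ and

$$\eta(t)=\min_i\frac{[d(t)+h(t+1)]_i}{f_i},\qquad h(t)=c(t)+Qh(t+1)+\eta(t)v .$$

The usual verification argument for linear value functions (compare [8]) then takes one line.

**Theorem 1** ([5, Theorem 1]):

The minimum is $xh(0)$. It is attained by making all appointments of period $t$ in a rank that attains $\eta(t)$.

**Proof:**

The law of motion and $u(t)f=x(t)v$ give

$$x(t)c(t)+u(t)d(t)=x(t)h(t)-x(t+1)h(t+1)+u(t)\,[d(t)+h(t+1)-\eta(t)f].$$

The last term is nonnegative, and it vanishes under the stated policy. Sum over $t$. ||

## II. INFINITE HORIZON: BOUNDS AND POLICIES

Let $c$ and $d$ be the vectors of support and appointment costs. Let $\alpha>0$ be the discount factor, and assume $\beta\triangleq\alpha\delta\le1$. For any schedule define

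$$s_T=\sum_{t<T}\beta^t,\qquad y_T=\frac1{s_T}\sum_{t<T}\alpha^tx(t),\qquad u_T=\frac1{s_T}\sum_{t<T}\alpha^tu(t).$$

These averages are bounded, since $y_T\in S$, $u_T\ge0$ and $u_Tf=y_Tv$. The *cost* of the schedule is $\limsup_T\,(y_Tc+u_Td)$. When $\beta=1$ this is the average cost of [5]. When $\beta<1$ it is $1-\beta$ times the total discounted cost.

One linear program serves for both criteria:

$$\begin{aligned}\text{Minimize}\quad& yc+ud\\ \text{Subject to}\quad& y=(1-\beta)x+\alpha(yQ+u),\\ &y\in C\cap S,\quad u\ge0 .\end{aligned}\tag{1}$$

Multiplying the equation by $f$ shows that $uf=yv>0$ at every feasible point. In particular, the feasible set is compact. If it is nonempty, let $(y^*,u^*)$ be any optimal solution, let $L$ be the optimal value, and put

$$m=u^*/(u^*f),\qquad D=vm .$$

Then $mf=1$, $Df=v$ and $y^*D=u^*$.

**Theorem 2:**

Assume $v>0$ and $\beta\le1$. In (ii)–(iv) assume also that (1) is feasible.

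(i) If $x\in C^\infty$, then (1) is feasible. The cost of every feasible schedule lies between the minimum and the maximum of the objective in (1).

(ii) The rule $u(t)=x(t)D$ generates a schedule with $(y_T,u_T)\to(y^*,u^*)$. Hence this schedule has cost $L$, its limiting average staff lies in $C$, and it is optimal whenever it is feasible.

(iii) If $\beta=1$, this schedule satisfies $\|\delta^{-t}x(t)-y^*\|\le(1-\varepsilon/\delta)^t\,\|x-y^*\|$.

(iv) Let $\beta=1$ and $x\in C\cap E$, and suppose that

$$y_i^*\ge x_i\quad\text{in every rank } i \text{ with }\ \delta x_i=(xQ)_i .\tag{2}$$

Then, for all $\lambda<1$ close enough to 1, the schedule $x(t)=\delta^t[\lambda^tx+(1-\lambda^t)y^*]$ is feasible and has cost $L$, so it is optimal. If $C$ is regular, (2) holds at every $x\in\operatorname{ri}(C\cap E)$.

**Proof:**

*The identity.* For any schedule, multiply the law of motion by $\alpha^{t+1}/s_T$ and sum over $t<T$. Since $(1-\beta)s_T=1-\beta^T$, the result is

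$$y_T=(1-\beta)x+\alpha(y_TQ+u_T)+r_T,\qquad r_T=\frac{\beta^Tx-\alpha^Tx(T)}{s_T}.\tag{3}$$

Both terms of the numerator have norm $\beta^Txf$, and $s_T\ge T\beta^T$. Thus $\|r_T\|\le 2xf/T$.

*The inequality.* If $wf=0$, then $w(Q+D)=w[Q+(v-\varepsilon f)m]$. The matrix in brackets is nonnegative and maps $f$ to $(\delta-\varepsilon)f$. By the triangle inequality,

$$\|w(Q+D)\|\le(\delta-\varepsilon)\|w\|\qquad\text{whenever } wf=0.\tag{4}$$

(i) For a feasible schedule, $y_T\in C\cap S$. By (3), every limit point of the bounded sequence $(y_T,u_T)$ is feasible for (1). The cost of the schedule is the objective value at one of these points.

(ii) The rule generates a schedule because $D\ge0$ and $Df=v$. Subtract the equation of (1) at $(y^*,u^*)$ from (3), using $u_T=y_TD$ and $u^*=y^*D$:

$$y_T-y^*=\alpha(y_T-y^*)(Q+D)+r_T .$$

Now $(y_T-y^*)f=0$ and $\alpha(\delta-\varepsilon)\le1-\alpha\varepsilon$, so (4) gives $\alpha\varepsilon\|y_T-y^*\|\le\|r_T\|\to0$. Hence $y_T\to y^*$ and $u_T=y_TD\to u^*$.

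(iii) When $\beta=1$, the equation of (1) reads $y^*(Q+D)=\delta y^*$. Apply (4) to $w=x(t)-\delta^ty^*$ and use induction on $t$.

(iv) Put $z(a)=ax+(1-a)y^*$, which lies in $C\cap S$ for $0\le a\le1$. By (2), the vector

$$u^\circ\triangleq\delta z(\lambda)-xQ=(\delta x-xQ)+\delta(1-\lambda)(y^*-x)$$

is nonnegative for $\lambda<1$ close to 1. Since $u^*=\delta y^*-y^*Q$, we have

$$\delta z(\lambda a)-z(a)Q=a\,u^\circ+(1-a)u^*\ge0\qquad(0\le a\le1).\tag{5}$$

Taking $a=\lambda^t$ shows that the schedule is feasible. Also $\delta^{-t}(x(t),u(t))\to(y^*,u^*)$, so its cost is $L$.

Finally, let $C$ be regular and $x\in\operatorname{ri}(C\cap E)$. Then $x$ is a proper convex combination of two points of $C\cap E$, one of which satisfies $\delta p>pQ$. Hence $\delta x>xQ$, and (2) is vacuous. ||

It remains to match this statement with [5]. The matrix $B=\sum_{t\ge0}(\alpha Q)^t$ exists and is nonnegative, because $\alpha Qf\le(1-\alpha\varepsilon)f$. The equation of (1) says $y=(1-\beta)xB+\alpha uB$. Eliminate $y$ by this formula.

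- When $\beta=1$, the variable $\alpha u$ turns (1) into program (8) of [5, Section III], whose cost vector is $g=c+\delta d-Qd$. Measuring the cost of a schedule by $y_Tg$, as is done there, changes nothing, since (3) gives $y_Tg=y_Tc+u_Td+\delta r_Td$.
- When $\beta<1$, the variable $u/(1-\beta)$ turns (1) into program (10) of that section, with the objective multiplied by $1-\beta$.

Rescaling $u^*$ does not change $D$. Thus parts (i)–(iii) give Theorem 4(i), (ii), (iv) and Theorem 5(i)–(iii) of [5], without the ergodicity assumption.

Part (iv) corresponds to Theorem 4(iii) of [5], which asserts tightness at every $x\in\operatorname{ri}(C\cap E)$ without regularity. Section IV shows that this assertion is false. If "interior" is meant relative to the hyperplane $yf=xf$, then $\delta x>xQ$, and (iv) applies with no further condition.

Part (iv) also covers every case in which the policy proposed in [5] succeeds. That policy moves as far as possible toward $y^*$ along the segment in each period. If (2) holds, then (5) shows that it takes $z(a)$ to some $z(a')$ with $a'\le\lambda a$, so it converges to $y^*$ and is optimal. If (2) fails, no other point of the segment can be reached from $x$, and the policy never moves. It then has cost $L$ only if $x$ is itself optimal in (1), in which case (2) holds with $y^*=x$.

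## III. FEASIBLE STARTING POINTS

In this section $\beta=1$. The two feasibility theorems of [5] follow from the proof above.

Theorem 2 of [5] says that $C^\infty$ is nonempty if and only if $C\cap E$ has a nonzero point. One direction is our part (i). For the other, $x(t)=\delta^tx$ is feasible when $x\in C\cap E$.

Theorem 3 of [5] says that $x\in C$ belongs to $C^\infty$ if some $y=\mu x+p$, with $0\le\mu<1$ and $p\in C\cap E$, satisfies $y\ge xQ$ and $yf=\delta xf$. If $p=0$, then $\mu=\delta$ and $x\in C\cap E$. Otherwise $\mu<\delta$. Identity (5) of Section II, with $\lambda=\mu/\delta$ and with $p/(\delta-\mu)$ in place of $y^*$, then gives a feasible schedule.

Grinold and Stanford also conjectured that the optimal average cost is constant on $\operatorname{ri}C^\infty$. Since cost scales with size, we read this as a statement about initial staffs of equal size. The interpolation used in part (iv) proves it for regular cones.

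**Theorem 3:**

Let $v>0$ and $\beta=1$, and let $C$ be regular. From every $x\in\operatorname{ri}C^\infty$ there is a feasible schedule of cost $L$. The optimal cost on $\operatorname{ri}C^\infty$ therefore depends only on $xf$.

**Proof:**

Choose $p\in C\cap S$ with $\delta p>pQ$. Write $x=(1-\theta)x'+\theta p$ with $x'\in C^\infty$ and $0<\theta<1$. Mix a feasible schedule from $x'$ with the schedule $\delta^tp$ in these proportions. This gives a feasible schedule $(\hat x(t),\hat u(t))$ from $x$ with $\hat u(t)\ge\theta\delta^t(\delta p-pQ)$.

Since $\delta^{-t}\hat x(t)$ is bounded, there is $\lambda\in(0,1)$ with $\hat u(t)\ge(1-\lambda)\hat x(t+1)$ for all $t$. Equivalently, $\hat x(t)Q\le\lambda\hat x(t+1)$. Put

$$x(t)=\lambda^t\hat x(t)+(1-\lambda^t)\delta^ty^* .$$

Then $x(0)=x$, $\delta^{-t}x(t)\in C\cap S$, and

$$x(t)Q\le\lambda^{t+1}\hat x(t+1)+(1-\lambda^t)\delta^{t+1}y^*\le x(t+1).$$

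So this schedule is feasible. We have $\delta^{-t}x(t)\to y^*$, and hence $\delta^{-t}u(t)\to u^*$, so its cost is $L$. It is optimal by Theorem 2(i). When $\beta=1$, the value $L$ depends on $x$ only through $xf$. ||

## IV. TWO EXAMPLES

The first example shows that regularity cannot simply be dropped from Theorem 2(iv) or Theorem 3. It uses the three rank faculty data of [5, Section V]:

$$Q=\begin{bmatrix}.71&.12&0\\0&.8&.1\\0&0&.93\end{bmatrix},\qquad c=\begin{bmatrix}20\\28\\34\end{bmatrix},\qquad d=\begin{bmatrix}2\\2\\2\end{bmatrix},\qquad f=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad\alpha=\delta=1 .$$

Here $v=(.17,.10,.07)^{\mathsf T}$. Require at least seven associate professors for every ten full professors, so that $C=\{y\mid 10y_2\ge7y_3\}$. Along any feasible schedule,

$$x_3(t+1)\ge .1\,x_2(t)+.93\,x_3(t)\ge x_3(t).$$

Thus the number of full professors can never fall.

Fix the size at 86. A period with staff $y\in C$ costs

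$$y(c+2v)=1749.24+7.86\,y_2+13.8\,y_3\ \ge\ \varphi(y_3)\triangleq1749.24+19.302\,y_3 ,$$

with equality when $10y_2=7y_3$. Hence every feasible schedule from $x$ costs at least $\varphi(x_3)$. The maintainable set is

$$C\cap E=\{y\mid 10y_2=7y_3,\ \ 0\le3y_1\le5y_2\}.$$

It contains $p=(35,21,30)$, so $L\le\varphi(30)$. Its relative interior contains $x=(18,28,40)$, from which every feasible schedule costs at least $\varphi(40)>L$. This contradicts Theorem 4(iii) of [5].

The same data refute the unrestricted conjecture. Take $q\in\operatorname{ri}C^\infty$ of size 86. For $0<\theta\le1$, both $(1-\theta)x+\theta q$ and $(1-\theta)p+\theta q$ lie in $\operatorname{ri}C^\infty$. The optimal cost from the first point is at least $\varphi(40(1-\theta))$. From the second it is at most $(1-\theta)\varphi(30)+O(\theta)$, as is seen by mixing the constant schedule at $p$ with a feasible schedule from $q$. These costs differ for small $\theta$.

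The second example shows why Theorem 2(iii) is confined to $\beta=1$. The proof of Theorem 5 in [5] states in passing that the limiting staff distribution under the linear rule lies in $C$ in the discounted case as well. Take

$$n=2,\quad Q=\tfrac12I,\quad\delta=1,\quad\alpha=\tfrac23,\quad f=(1,1)^{\mathsf T},\quad c=(1,0)^{\mathsf T},\quad d=0,$$

with $C=\{y\mid y_1\ge y_2\}$ and $x=(1,0)\in C\cap E$. The equation of program (1) in Section II becomes $y=\frac12x+u$. The unique optimum is $y^*=(\frac12,\frac12)$, $u^*=(0,\frac12)$.

The linear rule therefore hires only in rank 2, and

$$x(t)=(2^{-t},\,1-2^{-t})\to(0,1)\notin C .$$

The discounted average of this schedule is $y^*\in C$, as Theorem 2(ii) requires, but its limit is not in $C$.
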